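# Audited Random Selection: The Optimal Use of Trusted Samples Against Targeted Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random selection defenses certify predictions against data poisoning, but their accuracy faces a known barrier. With $n$ training samples, VC dimension $d$ and $\rho$ poisoned samples aimed at the test point, the optimal error is $\Theta(d\rho/n)$. Chen et al. proposed improving such defenses with prior knowledge about the attacker and about which samples are clean. This paper determines what that knowledge is worth. Knowing the poisoning model changes only constants, and $m$ random trusted samples only add $m$ to the effective sample size $n/\rho$. However, if the attacker can only insert samples and the defender chooses which $m$ samples to audit, the effective sample size is *multiplied* by $m$. For $m\ge Cd\log(2d)$ and $\rho\le n$, the optimal error is
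$$\Theta\Big(\min\Big\{1,\ \frac dn\Big(1+\frac\rho m\Big)\Big\}\Big),$$
with no logarithmic loss. A data-dependent random selection scheme attains this rate and certifies that the attack did not influence its trusted set. Up to a factor $\log m$, the upper bound extends to black-box base learners, and there the threshold $d\log d$ is optimal.

## 1 Introduction

An attacker who contributes a few training samples can change a classifier's prediction on a chosen input. Random selection defenses counter this by voting over classifiers trained on small subsets of the data (Jia et al. 2021; Chen et al. 2020). To withstand $\rho$ poisoned samples, each subset may hold only about $n/\rho$ samples. This loss is unavoidable: Hanneke et al. (2022) proved that the optimal targeted error is $\Theta(d\rho/n)$, the error of learning from $n/\rho$ clean samples.

Chen et al. (2020) argued that progress requires prior knowledge. They distinguished six poisoning models, added a known clean set to every selected subset, and raised the problem of using that set efficiently.

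This paper solves that problem in the realizable setting. A clean set is usually obtained by checking where samples came from, so we let the defender choose which samples to check. The difficulty is that this choice is made from poisoned data. An attacker can steer *which genuine samples* become trusted, and so affect the target without ever failing a check. Our defense rules this out. The contributions are as follows.

- We give a defense that divides the error due to insertions by the number of audits $m$, and we prove a matching lower bound. The number of audits it requires does not depend on $n$ or $\rho$.
- We show that the gain has a threshold. With $m\le d/16$ there is none. For black-box base learners, a gain of $d^{\Omega(1)}$ requires $m=\Omega(d\log d)$.
- We show that each ingredient is necessary. The multiplicative gain disappears in the other five poisoning models, when the trusted samples are random, and, for large $\rho$, when the defense is deterministic.

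## 2 Related Works

Bagging (Jia et al. 2021), binomial selection (Chen et al. 2020) and partition aggregation (Levine and Feizi 2021) give pointwise certificates. Gao et al. (2021) formalized learning under targeted poisoning. Hanneke et al. (2022) found the optimal realizable rate, and Chornomaz et al. (2025) found the agnostic rate up to logarithms. These works do not verify samples.

Charikar et al. (2017) combine untrusted data with a small random trusted set. Our audit oracle is that of Gouleakis et al. (2018), who use it to certify the values of optimization problems. Verification queries also appear in bandits (Rangi et al. 2022) and distribution testing (Black and Ye 2025). Han et al. (2026) use verified examples to clean poisoned data empirically.

The closest algorithm is the sampled boosting of da Cunha et al. (2025), a stable randomized compression scheme. One could audit the samples it draws. Their number grows as $d\log n$, however, so a fixed audit budget does not suffice as $n$ grows.

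Several of our tools have known sources. Exponential reweighting of misclassified points is from Clarkson (1995) and Freund and Schapire (1997). Aborting near a random threshold adapts propose-test-release (Dwork and Lei 2009) and replicable rounding (Impagliazzo et al. 2022). We remove the last logarithm by combining the level-set argument of Aden-Ali et al. (2024) with the margin analysis of Koltchinskii and Panchenko (2002). The threshold lower bound uses the fact that random tournaments have no small dominating sets (Erdős 1963).

## 3 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and $t_+=\max(t,0)$.

### 3.1 Classifier

An example is a pair $z=(x,y)$ with $y$ in a finite label set. A dataset consists of *records*, and two records may carry the same example. The *dimension* of a class $\mathcal H$ is the VC dimension of its error indicators $(x,y)\mapsto\mathbf 1[h(x)\ne y]$. For binary labels this is the VC dimension of $\mathcal H$.

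We also consider binary *partial* classes, whose members may be undefined at some points (Alon et al. 2021). Ordinary classes are called *total*. A dataset is *realizable* if some member of the class labels it correctly. A distribution is realizable if its finite samples almost surely are.

A base learner $A$ maps a set of examples to a classifier. For an integer $d\ge1$, call $A$ a **$d$-learner on a dataset $W$** if, for every $Q\subseteq W$, every distribution $\nu$ on $W$ and every $k\ge0$,
$$\mathbb E_{z_1,\dots,z_k\sim\nu}\ \mathrm{err}_\nu\big(A(Q\cup\{z_1,\dots,z_k\})\big)\le\sqrt{d/(k+1)}.\tag{1}$$

There are two standard examples on realizable $W$.

- For $\{0,1\}$-valued functions $e$ from a class of VC dimension $d$, any $k$ points, and independent random signs $\sigma_i$,
$$\mathbb E\sup_e\Big|\sum_{i\le k}\sigma_ie(z_i)\Big|\le C\sqrt{dk}\tag{2}$$
(Vershynin 2018, §8.3). By symmetrization, empirical risk minimization (ERM) over a total class of dimension $d$ is a $Cd$-learner.
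- For a partial class of VC dimension $d$, the one-inclusion predictor is correct on its training set and makes at most $d$ leave-one-out mistakes on any realizable set (Haussler et al. 1994; Alon et al. 2021). By exchangeability, the left side of (1) is at most $\min\{1,d/(k+1)\}$, so it is a $d$-learner.

### 3.2 Poisoning model

The attacker turns the clean set $D_n$ into $D'$ with at most $\rho$ operations. As in Chen et al. (2020), there are six models:

1. $P^1_\rho$ allows insertion.
2. $P^2_\rho$ allows deletion.
3. $P^3_\rho$ allows modification.
4. $P^4_\rho$ allows insertion and modification.
5. $P^5_\rho$ allows deletion and modification.
6. $P^6_\rho$ allows all three operations.

The attacker also orders the records. Inserted or modified records are *fake*, and all others are *genuine*.

An **audit** reveals whether a chosen record of $D'$ is genuine. A defense knows $n$ and $\rho$, makes at most $m$ adaptive audits, and then outputs a classifier. It does not see the test point while auditing.

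### 3.3 Random selection scheme

Binomial selection at rate $\beta$ keeps each record independently with probability $\beta$. For such a selection $B\subseteq D$ and a trusted set $Q$, define the vote against $z$ by
$$v_{D,Q,\beta}(z)=\Pr_B\big[A(Q\cup B)\text{ misclassifies }z\big].$$
Suppose $D$ and $W$ differ by $r$ operations. Their selections can be coupled to agree unless an affected record is kept. This gives the usual certificate:
$$|v_{D,Q,\beta}(z)-v_{W,Q,\beta}(z)|\le\beta r\quad\text{for all }z.\tag{3}$$

### 3.4 Targeted risk

The risk of a defense under $P_\rho$ is
$$\sup_{\mu\text{ realizable}}\ \mathbb E_{D_n\sim\mu^n,\ z\sim\mu}\ \sup_{D'\in P_\rho(D_n)}\Pr\big[\text{the output on }D'\text{ misclassifies }z\big].$$
The inner probability is over the defense's coins. Thus the attacker knows the distribution, the clean data, the test example and the defense, but not the coins. We make the usual measurability assumptions.

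## 4 Proposed Framework

We address two problems:

1. How much robustness can $m$ audits provide?
2. Which kinds of prior knowledge are needed to obtain it?

We state the results first and then give the algorithm. All proofs are in the appendix.

### 4.1 The optimal rate

**Theorem 1.** *Let $m\ge Cd\log(2d)$ and $\rho\ge0$. There is a defense with at most $m$ audits and the following risk under $P^1_\rho$.*

*(a) If the base learner is a $d$-learner on every realizable dataset, the risk is at most $C\,\dfrac{d\log m}{n}\Big(1+\dfrac\rho m\Big)$.*

*(b) If the base learner is ERM over a total class of dimension $d$, the risk is at most $C\,\dfrac dn\Big(1+\dfrac\rho m\Big)$.*

Let $\mathcal H_d$ be the class of indicators of subsets of $[0,1]$ with at most $d$ elements. It has VC dimension $d$. Its members are linear classifiers of $(x,x^2,\dots,x^{2d})$, so lower bounds for $\mathcal H_d$ also apply to linear classifiers.

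**Theorem 2.** *Let $1\le\rho\le n$ and $m\ge1$. Under $P^1_\rho$, every defense for $\mathcal H_d$ with $m$ audits has risk at least $c\min\{1,\frac dn(1+\frac\rho m)\}$. If $m\le d/16$, its risk is at least $c\min\{1,d\rho/n\}$.*

Together these determine the tolerable attack size.

**Corollary 1** (Optimal radius). *Let $\varepsilon\le c$, $n\ge Cd/\varepsilon$ and $Cd\log(2d)\le m\le cd/\varepsilon$. The largest number of insertions under which risk $\varepsilon$ is attainable for all total classes of dimension $d$ is $\Theta(m\varepsilon n/d)$.*

**Comparison with previous works.** Without audits, the optimal radius is $\Theta(\varepsilon n/d)$ (Hanneke et al. 2022). Corollary 1 multiplies it by $m$. In particular, $O(d\log d)$ audits cancel the factor $d$ that targeted attacks cost, however large the training set is.

### 4.2 The audit threshold

**Theorem 3.** *Let $d,m,\rho\ge1$ and $n\ge16(d+m)\rho$. There is a partial class of VC dimension $d$ for which every defense with $m$ audits has risk at least $c\,\dfrac{d\rho}{n}\,2^{-32m/d}$ under $P^1_\rho$.*

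This class has a $d$-learner, yet $\frac1{64}d\log_2d$ audits reduce the risk by a factor of at most $O(\sqrt d)$. Hence the threshold $d\log d$ in Theorem 1(a) has the optimal order.

### 4.3 Other kinds of prior knowledge

**Theorem 4.** *Let $\rho\ge1$. In the worst case over total classes of dimension $d$, the optimal risk is:*

*(a) $\Theta(\min\{1,d\rho/n\})$ under each of $P^2_\rho,\dots,P^6_\rho$, with any number of audits;*

*(b) $\Theta(\min\{1,d/(m+n/\rho)\})$ under each of the six models, with no audits and $m\ge0$ additional trusted samples drawn from $\mu$;*

*(c) $\Theta(\min\{1,d\rho/n\})$ under $P^1_\rho$ for deterministic defenses with $m$ audits, if $\rho\ge6dm$.*

Writing the optimal risk as $\Theta(\min\{1,d/N\})$, for $1\le\rho\le n$ we obtain the following comparison.

| Prior knowledge | Effective sample size $N$ |
|---|---|
| The poisoning model only | $n/\rho$ |
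| $m$ random trusted samples, any model | $n/\rho+m$ |
| Audits, with deletion or modification allowed | $n/\rho$ |
| $m\le d/16$ audits, insertion only | $n/\rho$ |
| $m\ge Cd\log(2d)$ audits, insertion only | $\min\{n,\ m\cdot n/\rho\}$ |

### 4.4 Training algorithm

For a $d$-learner, set
$$s=2^{14}d,\qquad L=\lceil128\ln m\rceil,\qquad\gamma=m^{-4},$$
$$p=\frac m{20(m+\rho)},\qquad\beta=\frac\gamma{2(m+\rho)},\qquad M_j=m^6e^{j/16},\qquad\lambda_j=\frac s{M_{j-1}}.$$
The assumption $m\ge Cd\log(2d)$ ensures that
$$sL+1\le m/10.\tag{4}$$

The algorithm draws a *pool* so sparse that it can afford to audit every fake in it. It then grows a trusted set from pool records that the current votes misclassify. Unaudited data already classifies all but $\mathrm{poly}(m)$ genuine pool records correctly in expectation. This is why $O(\log m)$ rounds suffice.

**Algorithm 1: One run of audited selection**

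1. Draw the pool $P\subseteq D'$ by binomial selection at rate $p$. Set $Q_0=\emptyset$.
2. For $j=1,\dots,L$:
   - For $z\in P$, let $u^\pm(z)=\sum_{i<j}\big(v_i(z)\pm\gamma-\tfrac18\big)_+$ and $w^\pm(z)=e^{u^\pm(z)}-1$.
   - Independently give each $z\in P$ fresh *tickets*. Their heights form a unit-rate Poisson process on $(0,\infty)$, and each has an independent uniform priority.
   - In priority order, examine the tickets of height at most $\lambda_jw^+(z)$, where $z$ is the ticket's owner. Audit $z$, and skip the ticket if $z$ is fake. If $z$ is genuine, *accept* the ticket when its height is at most $\lambda_jw^-(z)$, and **abort** otherwise. Stop when $s$ tickets are accepted or none remain.
   - Add the owners of accepted tickets to $Q_{j-1}$ to form $Q_j$. Set $v_j=v_{D',Q_j,\beta}$.
3. Set $G=\frac1L\sum_jv_j$. Audit the pool records with $G(z)>\frac14+\gamma$, and **abort** at the first genuine one.
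4. Return $x\mapsto\arg\min_yG(x,y)$.

A run never audits a record twice. It aborts rather than exceed $m/5$ audits.

**Algorithm 2: The defense**

1. Perform five independent runs of Algorithm 1.
2. If none aborts, return their plurality vote.
3. Otherwise return $g_0(x)=\arg\min_yv_{D',\emptyset,\beta_0}(x,y)$, where $\beta_0=1/(8(\rho+1))$.

The *reference process* on a dataset $W$ with pool $P^\circ\subseteq W$ is step 2 with three changes. Votes are computed on $W$. Every record counts as genuine, with no audit limit. Both $u^+$ and $u^-$ are replaced by $\sum_{i<j}(v_i-\frac18)_+$. This process never aborts, and we mark its quantities with $\circ$.

**Theorem 5** (Certificate). *Let $A$ be any base learner and $D'\in P^1_\rho(D_n)$. Let $W$ be $D_n$, or $D_n$ with one extra record. Run the reference process on $W$ with $P^\circ=P\cap D_n$ and the same tickets. If Algorithm 1 completes round $j$, then $Q_j=Q_j^\circ$ and $|v_j-v_j^\circ|\le\gamma$ everywhere.*

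Taking $W=D_n$, a completed run has exactly the trusted set that the reference process selects from clean data. Moreover, $G(x,y)<\frac12-\gamma$ certifies that $y$ is the prediction of that clean process.

**Computation.** The risk analysis needs the votes only within $\gamma$ of their reference values (within $\frac14$ for $g_0$), on $D'$ and at the test point. By (3), exact votes use only half of this tolerance. By Hoeffding's inequality, each vote can therefore be estimated from $O(m^8\log(m(n+\rho)))$ base classifiers, at an added risk of at most $1/n$. The number of calls to $A$ is polynomial, but the constants are not intended to be practical.

## 5 Conclusion

Trusted samples drawn at random add to the effective sample size. Against insertions, trusted samples chosen by a randomized defense multiply it, and we have determined the resulting optimal rate up to constants. Three questions remain open. For total classes, we locate the threshold only between $d/16$ and $Cd\log(2d)$. We do not know whether the factor $\log m$ in Theorem 1(a) is necessary. Finally, the accuracy guarantees do not cover label noise in the clean data.

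# Appendix

## A Proof of Theorem 5

We use induction on $j$. The claim for earlier rounds gives $w^-\le w^\circ\le w^+$ in round $j$, where $w^\circ$ is the reference weight.

Call a ticket of a genuine record $z$ *active* if its height is at most $\lambda_jw^\circ(z)$. The reference process accepts the first $s$ active tickets, or all of them if there are fewer.

Every ticket accepted by Algorithm 1 is active. Conversely, every active ticket is examined unless $s$ tickets have already been accepted. Once examined it is accepted, because the run does not abort. So the two processes accept the same tickets, and $Q_j=Q_j^\circ$.

Finally, $D'$ and $W$ differ by at most $\rho+1$ operations. By (3), $|v_j-v_j^\circ|\le\beta(\rho+1)\le\gamma/2$. ∎

## B Proof of Theorem 1

Fix a realizable dataset $W$ of $n+1$ records on which $A$ is a $d$-learner. For part (b), first replace $d$ by $\lceil Cd\rceil$.

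For $z\in W$, let $\epsilon(z)$ be the supremum, over $D'\in P^1_\rho(W\setminus\{z\})$, of the probability that Algorithm 2 misclassifies $z$. Take $W$ to be the clean sample together with the test example. By exchangeability, it suffices to bound $\frac1{n+1}\sum_{z\in W}\epsilon(z)$ for every such $W$.

We repeatedly use that $\mathbb E\frac1{N+1}\le\frac1a$ when $N$ is Poisson with mean $a$.

### B.1 Few records have a large vote against them

**Lemma 1.** *For $Q\subseteq W$ and $\alpha,t\in(0,1)$, the set $U=\{z\in W:v_{W,Q,\alpha}(z)\ge t\}$ has size at most $d/(\alpha t^2)$.*

*Proof.* Assume $U\ne\emptyset$. Generate $B\cap U$ as the set of values of $k$ uniform draws from $U$, where $k$ is Poisson with mean $-|U|\ln(1-\alpha)\ge\alpha|U|$. Condition on $k$ and $B\setminus U$. Apply (1) to the fixed set $Q\cup(B\setminus U)$ and the uniform distribution on $U$. By Jensen's inequality,
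$$t\le\mathbb E\sqrt{d/(k+1)}\le\sqrt{d/(\alpha|U|)}.\qquad∎$$

### B.2 The reference process

Run the reference process on $W$, with $P^\circ$ a binomial selection from $W$ at rate $p$. In this subsection we omit the mark $\circ$. Define
$$w_j(z)=\exp\Big(\sum_{i\le j}\big(v_i(z)-\tfrac18\big)_+\Big)-1,\qquad\Phi_j=\sum_{z\in P}w_j(z),$$
$$H_j=\#\{z\in P:v_j(z)\ge\tfrac1{16}\}.$$

A superscript $-z$ denotes the process with $z$ removed from the pool and all other coins unchanged. Its votes are still computed on $W$. It has two properties:

- It is independent of the event $z\in P$.
- If $z\notin Q_j$, it agrees with the original process through round $j$. Indeed, removing tickets that were never accepted changes no trusted set, and the votes depend on the coins only through the trusted sets.

**Lemma 2.** $\mathbb EH_j\le m^6/64$.

*Proof.* The two properties give
$$\Pr[z\in P,\ v_j(z)\ge\tfrac1{16}]\le\Pr[z\in Q_j]+p\Pr[v_j^{-z}(z)\ge\tfrac1{16}]$$
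and
$$(1-p)\Pr[v_j^{-z}(z)\ge\tfrac1{16}]\le\Pr[v_j(z)\ge\tfrac1{16}].$$
Sum over $z$. Since $|Q_j|\le sL$ and Lemma 1 holds for every value of $Q_j$,
$$\mathbb EH_j\le sL+2p\cdot256d/\beta\le m/10+52\,dm^5.$$
By (4), $d\le2^{-14}m$, and the claim follows. ∎

**Lemma 3.** $\mathbb E\,\#\{z\in P:G(z)>\frac14\}\le2/m^2$.

*Proof.* We show by induction that $\mathbb E\Phi_j\le M_j$, starting from $\Phi_0=0$. Since $e^t\le1+2t$ on $[0,1]$,
$$\Phi_j\le\Phi_{j-1}+2\sum_{z\in P}w_{j-1}(z)v_j(z)+2H_j.\tag{5}$$

Condition on the pool and the earlier rounds, and write $\Phi=\Phi_{j-1}$. If $\Phi=0$, the middle sum vanishes. Otherwise, round $j$ accepts $k=\min(s,N)$ tickets, where $N$ is Poisson with mean $\lambda_j\Phi$. Given $k$, their owners are independent draws from the distribution $w_{j-1}/\Phi$ on $P$. Also,
$$\mathbb E\frac1{k+1}\le\frac1s+\frac1{\lambda_j\Phi}=\frac1s\Big(1+\frac{M_{j-1}}\Phi\Big).$$

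For each selection $B$ in the definition of $v_j$, apply (1) with the fixed set $Q_{j-1}\cup B$. Then average over $B$ and $k$. The conditional expectation of $\sum_{z\in P}w_{j-1}(z)v_j(z)$ is at most
$$\Phi\sqrt{\frac ds\Big(1+\frac{M_{j-1}}\Phi\Big)}\le\frac{\Phi+M_{j-1}}{128}.$$
With (5) and Lemma 2, this gives $\mathbb E\Phi_j\le M_{j-1}(1+\frac1{32}+\frac1{32})\le M_j$.

If $G(z)>\frac14$, then $w_L(z)\ge e^{L/8}-1\ge\frac12e^{L/8}$. The expected number of such pool records is therefore at most $2m^6e^{-L/16}\le2/m^2$. ∎

**Lemma 4.** $\sum_{z\in W}\Pr[G^{-z}(z)>\frac14]\le(sL+1)/p$.

*Proof.* By the two properties,
$$p\Pr[G^{-z}(z)>\tfrac14]\le\Pr[z\in Q_L]+\Pr[z\in P,\ G(z)>\tfrac14].$$
Sum over $z$ and apply Lemma 3. ∎

Let $F=G$ if $G\le\frac5{16}$ on all of $P$, and let $F=0$ otherwise. Put $q(z)=\Pr[F(z)\ge\frac7{16}]$.

**Lemma 5.** *In case (b), $\sum_{z\in W}q(z)^3\le Cd/p$.*

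*Proof.* Let $\mathcal E$ consist of the error indicators of the class and the zero function. Then $F$ lies in the convex hull of $\mathcal E$. Let $\varphi(u)=\min\{1,8(u-\frac5{16})_+\}$. The function $\varphi\circ F$ vanishes on $P$ and equals $1$ wherever $F\ge\frac7{16}$.

Fix $t\in(0,1)$ and consider the deterministic set $U=\{z\in W:q(z)>t\}$. Then
$$\begin{aligned}
pt|U|&\le\mathbb E\sup_{f\in\operatorname{conv}\mathcal E}\ \sum_{z\in U}\big(p-\mathbf 1[z\in P]\big)\varphi(f(z))\\
&\le2\,\mathbb E\sup_{f\in\operatorname{conv}\mathcal E}\ \sum_{z\in U\cap P}\sigma_z\varphi(f(z))\\
&\le16\,\mathbb E\sup_{e\in\mathcal E}\ \sum_{z\in U\cap P}\sigma_ze(z)\ \le\ C\sqrt{dp|U|}.
\end{aligned}$$
The second line is symmetrization. The third uses the contraction inequality for the $8$-Lipschitz function $\varphi$, linearity in $f$, then (2) and Jensen's inequality.

Thus $|U|\le Cd/(pt^2)$, and
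$$\sum_zq(z)^3=\int_0^13t^2\,\#\{z:q(z)>t\}\,dt\le Cd/p.\qquad∎$$

### B.3 The poisoned process

Fix $z^*\in W$ and $D'\in P^1_\rho(W\setminus\{z^*\})$. Theorem 5 couples each run with the reference process conditioned on $z^*\notin P^\circ$. This conditioning increases expectations of nonnegative variables by a factor of at most $1/(1-p)\le2$.

**Lemma 6.** *The probability that any of the five runs aborts is at most $1/m$.*

*Proof.* A run can abort in three ways.

*Audit limit.* A run audits at most $sL+1\le m/10$ genuine records. The number of fakes in its pool is binomial with mean at most $m/20$. By the Chernoff bound, it exceeds $m/10$ with probability at most $e^{-m/60}$.

*Step 3.* An abort here requires a record of $P^\circ$ with $G^\circ>\frac14$. By Lemma 3, this has probability at most $4/m^2$.

*Step 2.* Condition on the history before round $j$, with no abort so far. Put
$$a=\lambda_j\sum_{z\in P^\circ}\big(w^+(z)-w^-(z)\big),\qquad b=\lambda_j\sum_{z\in P^\circ}w^+(z).$$
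We may assume $b>0$. The number of genuine tickets below the upper threshold is Poisson with mean $b$. Each lies above the lower threshold independently with probability $a/b$, and only the first $s$ can be examined. So the abort probability is at most $(a/b)\min(s,b)$.

The $i$th terms of $u^+(z)$ and $u^-(z)$ differ by at most $2\gamma$. They differ only if $v_i(z)+\gamma>\frac18$, which implies $v_i^\circ(z)\ge\frac1{16}$. Since $w^+-w^-\le(w^++1)(u^+-u^-)$,
$$a\le2\gamma Lb+2\gamma\lambda_j\sum_{i<j}H_i^\circ.$$
The abort probability is therefore at most $2\gamma Ls+2\gamma\lambda_j\sum_{i<j}H_i^\circ$. By Lemma 2 and $\lambda_j\le s/m^6$, its expectation is at most $3\gamma Ls$. Summing over rounds gives $3\gamma L^2s\le3/m^2$.

Finally, $5(7/m^2+e^{-m/60})\le1/m$, because (4) forces $m>10^5$. ∎

### B.4 Completing the proof

The votes against two different labels of the same $x$ sum to at least $1$. Hence a vote-based classifier errs at $z^*$ only if its vote against $z^*$ is at least $\frac12$.

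By (3), $g_0$ errs at $z^*$ only if $v_{W,\emptyset,\beta_0}(z^*)\ge\frac14$. This condition involves neither the attack nor the coins. By Lemma 1, it holds for at most $128d(\rho+1)$ records. By Lemma 6, aborts therefore contribute at most $128d(\rho+1)/m$ to $\sum_z\epsilon(z)$.

If no run aborts and the plurality errs, then at least three runs err. A completed run that errs has $G^\circ(z^*)\ge\frac12-\gamma\ge\frac7{16}$.

*(a)* By Lemma 4 and a union bound over the runs, these errors contribute at most $5(sL+1)/p=O(d\log m\,(1+\rho/m))$.

*(b)* A completed run has passed step 3, so $G^\circ\le\frac14+2\gamma\le\frac5{16}$ on $P^\circ$, and thus $F=G^\circ$. A run therefore completes and errs with probability at most $2q(z^*)$. For fixed $D'$ the five runs are independent, so at least three do this with probability at most $\binom53(2q(z^*))^3$. By Lemma 5, these errors contribute $O(d/p)=O(d(1+\rho/m))$.

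All these bounds are uniform in $D'$. Dividing by $n+1$ proves the theorem. ∎

## C Proof of Theorem 4

In this and the following sections, the distribution and the attack may be random. This is legitimate because the risk takes a supremum over both.

**Upper bounds.** The classifier $g_0$ is deterministic and uses no audits. Its analysis in B.4 applies to all six models and gives risk $O(d(\rho+1)/n)$. For (b), if $m>n/\rho$, apply it to the trusted samples instead, with $\rho=0$.

**Lower bounds.** We use the standard construction, as in Hanneke et al. (2022). Give each of $d$ fixed points mass $w\le1/d$ and an independent uniform label. Put the remaining mass on one more point, the *anchor*, with label $0$.

With probability $dw$, the test point is one of the $d$ points. Let $N$ be its number of copies in $D_n$, so $\mathbb EN=nw$. In each case below, an event of probability at least $\frac12$, independent of the labels, allows the attacker to make the defense's observations independent of the test label. The risk is then at least $dw/4$.

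*(a)* Take $w=\min\{1/d,\rho/(4n)\}$. When $N\le\rho$, delete the $N$ copies or overwrite them with the anchor.

*(b)* Take $w=\min\{1/d,\rho/(4n),1/(4m)\}$. The event is that $N\le\rho$ and the trusted samples miss the test point. Attack as in (a). Under $P^1_\rho$, instead insert $N$ copies with the opposite label and shuffle.

*(c)* Take $w=\min\{1/d,\rho/(8n)\}$. When $N\le\rho/2$, insert $N$ copies with the opposite label. Also insert $m$ copies of each of the $2d+1$ possible examples, and sort the list. The total is at most $\rho$ insertions. Simulate the defense with every audit answered "fake". Among identical records, place the inserted ones at the audited positions. The real execution then equals the simulation. ∎

With $w=\min\{1/d,1/(4n)\}$ and the event $N=0$, the same construction gives risk at least
$$c\min\{1,d/n\}\tag{6}$$
with no attack and any number of audits.

## D Proof of Theorem 2

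Let $k=1$ if $m\le d/16$, and $k=16m$ otherwise. Put
$$K=d-1+k\ge16m,\qquad w=\min\Big\{\frac\rho{8kn},\frac1{2K}\Big\}.$$

**Two worlds.** Draw $a_1,\dots,a_K$ independently and uniformly from $[0,1]$. Draw a uniform $(d-1)$-subset $T_0\subset[K]$ and a uniform index $I\notin T_0$. Let $T_1=T_0\cup\{I\}$.

In world $y\in\{0,1\}$, the distribution $\mu_y$ gives mass $w$ to $(a_i,1)$ for each $i\in T_y$. Its remaining mass is uniform on $[0,1]$ with label $0$. The test example is $(a_I,y)$. Given $\mu_y$, this is a draw from $\mu_y$ conditioned on label $y$, an event of probability at least $dw$.

**One poisoned dataset.** Let $N_1,\dots,N_K$ be the counts of $K$ cells, each of probability $w$, in $n$ independent trials. Let $D'$ contain $N_i$ copies of each $(a_i,1)$ and $n+\rho-\sum_iN_i$ independent uniform negative examples, in random order.

Let $E_y$ be the event $\sum_{i\notin T_y}N_i\le\rho$. On $E_y$, the genuine records of world $y$ are the copies with $i\in T_y$ and a uniform set of $n-\sum_{i\in T_y}N_i$ negatives. An attacker realizes this from a sample of $\mu_y$ by drawing the remaining variables from their conditional law and inserting exactly $\rho$ records.

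We have $E_0\subseteq E_1$, and $\Pr[E_0]\ge\frac78$ by Markov's inequality. On $E_0$, obtain the genuine negatives of world 1 by removing a uniform $N_I$-subset $\Delta$ from those of world 0. Audit answers then differ only on $\Delta$ and on the copies of $a_I$.

**The audits rarely distinguish the worlds.** Use the same coins in both worlds. If the executions diverge, both audit a record on which the answers differ.

- If $k=16m$, consider world 0. Given $T_0$ and its execution, $I$ is uniform over $16m$ indices. If $k=1$, consider world 1. Given $T_1$ and its execution, $I$ is uniform over $d\ge16m$ indices. In either case, that execution audits a copy of $a_I$ with probability at most $\frac1{16}$.
- The execution in world 0 audits a record of $\Delta$ with probability at most
$$m\,\mathbb E\frac{N_I}{n-\sum_{i\in T_0}N_i}\le\frac{mw}{1-(d-1)w}\le\frac1{16},$$
where $0/0=0$.

So with probability at least $\frac34$, both worlds produce the same classifier. That classifier errs at $a_I$ in one of them. Hence the risk is at least $\frac38dw$.

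If $k=1$, then $dw=\min\{d\rho/(8n),\frac12\}$. Otherwise $K\le32m$, and $\rho\le n$ gives $dw\ge d\rho/(128mn)$. Together with (6), this proves the theorem. ∎

## E Proof of Theorem 3

**The class.** Fix a large integer $M$, and then a small $\delta>0$. Take a tournament on a finite set $V$ with the following property. For every set $Y$ of at most $2M+\rho$ vertices, each pattern of edge directions to $Y$ occurs at $(1\pm\delta)2^{-|Y|}|V|$ other vertices. A large random tournament has this property, by the Chernoff and union bounds.

The domain consists of $d$ copies of $V$ and an anchor with label $0$. In each copy, a concept gives labels $0$ and $1$ to disjoint sets $V_0$ and $V_1$, where every edge between them points from $V_0$ to $V_1$. It is undefined elsewhere. An edge $u\to u'$ excludes the labels $(1,0)$ on $(u,u')$. So a shattered set has at most one point in each copy, and the VC dimension is $d$.

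To *embed* a tournament with at most $2M+\rho$ vertices into $V$, choose its vertices one at a time, uniformly among the valid choices. As $\delta\to0$, all embeddings have the same probability up to a factor $1+o(1)$. Likewise, all embeddings of a subtournament have the same number of extensions up to such a factor. Hence

$(\ast)$ the restriction of the embedding to any subtournament is uniform, up to $o(1)$ in total variation.

**The distribution.** Let $w=\rho/(32n)$. In copy $i$, embed two $M$-sets $V_{i,0}$ and $V_{i,1}$. Edges within each set have independent fair directions, and edges between them point to $V_{i,1}$. Draw independent uniform $\tau_{i,y}\in\{1,2\}$. Spread mass $\tau_{i,y}w$ uniformly over $V_{i,y}$ with label $y$. Put the remaining mass on the anchor.

As $M\to\infty$, the non-anchor sample points and the test point are distinct with probability $1-o(1)$.

**The attack.** *World $y$* is the event that the test point $x$ has label $y$ and lies in a copy $I$ with $\tau_{I,y}=2$ and $\tau_{I,1-y}=1$. The two worlds are disjoint, and each has probability $dw/2$.

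Call a record in copy $I$ a *witness* if it is $(u,1)$ with $u\to x$, or $(u,0)$ with $x\to u$. In world $y$, no genuine record of label $1-y$ is a witness. Those of label $y$ are witnesses independently with probability $\frac12$. Thus three of the four cells determined by label and witness status have mass $w$, and the fourth is empty.

The attacker fills the fourth cell as follows.

1. It draws a count by keeping each sampled anchor with probability $w/\mu(\text{anchor})$. All cell counts are then jointly multinomial.
2. If the count is at most $\rho$, it inserts that many witnesses of label $1-y$ by extending the embedding. Their edges to records of the same label are fair, and their edges to records of the other label point from $0$ to $1$.
3. It adds anchors until it has made $\rho$ insertions, and shuffles.

**A common experiment.** Consider the following experiment.

1. Choose $I$ uniformly. Set $\tau_I=(2,2)$, and draw the other $\tau_i$ as before.
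2. Draw multinomial counts from $n$ trials with cell masses $\tau_{i,y}w$. Give these records fair edges within labels and edges from $0$ to $1$ across labels, and embed them uniformly.
3. Pad with anchors to size $n+\rho$, and shuffle. Choose a uniform set $Z$ of $\rho$ anchor records.
4. Mark each record of copy $I$ as a witness by an independent fair coin. Choose $x$ uniformly among the vertices with the corresponding edge directions.

By $(\ast)$, each world can be coupled with this experiment, with failure probability $o(1)$, so that the dataset and $x$ agree whenever copy $I$ has at most $\rho$ records. In world $y$, the fakes are the witnesses of label $1-y$ and a subset of $Z$.

**The audits miss the evidence.** In the common experiment, run the defense with every audit answered "genuine". Let $k$ be the number of records it audits in copy $I$.

Given $\tau$, the dataset and the coins, $I$ is uniform among the $J$ copies with $\tau_i=(2,2)$. Since $J-1\sim\mathrm{Bin}(d-1,\frac14)$, we have $\mathbb Ek\le m\,\mathbb E[1/J]\le4m/d$. Markov's inequality and a union bound give the following.

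- The probability that $k>32m/d$ is at most $\frac18$.
- The probability that copy $I$ has more than $\rho$ records is at most $4wn/\rho=\frac18$.
- The probability that there are fewer than $n/2$ anchors is at most $8dw\le\frac18$.
- The probability that there are at least $n/2$ anchors and an audit hits $Z$ is at most $2m\rho/n\le\frac18$.

These events and the audited set are determined before step 4. So with probability at least $\frac12\,2^{-32m/d}$, none of them occurs and no audited record is a witness. In that case the simulated execution is the true execution in both worlds, and its output errs at $x$ in one of them. The risk is therefore at least
$$\frac{dw}2\Big(\frac12\,2^{-32m/d}-o(1)\Big).$$
The $o(1)$ term does not depend on the defense. Choosing $M$ large and then $\delta$ small completes the proof. ∎
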